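# An Elementary Proof That Kernel Quantile Embeddings Determine Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile embeddings (KQEs) describe a probability distribution by its quantiles along the directions of a reproducing kernel Hilbert space (RKHS). Their use rests on a Cramér–Wold theorem of Naslidnyk, Chau, Briol and Muandet, which says that this description loses no information. The original proof imports a uniqueness theorem for characteristic functionals, and then identifies the σ-algebra on which uniqueness holds. We replace both steps by one explicit formula for the indicator of a compact set. The resulting proof: (i) gives the theorem under its original assumptions; (ii) needs no Fourier inversion, no approximation theorem and no finite-dimensional case; and (iii) also covers tight measures on Hausdorff spaces and the metric property of kernel quantile discrepancies.

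## 1. Introduction

An embedding of probability distributions can only detect differences that it preserves, so the first question about any embedding is whether it is injective. For kernel mean embeddings, this is a real restriction on the kernel (Sriperumbudur et al., 2011). Naslidnyk et al. (2025) showed that the restriction almost disappears when means are replaced by quantiles. By their Theorem 1, on a separable σ-compact Hausdorff space, every continuous kernel that separates points has injective *kernel quantile embeddings (KQEs)*.

The statement is elementary, but the proofs known to us are short only because they quote a substantial result. This is either uniqueness for Fourier transforms of measures, or a theorem of Stone–Weierstrass type. Some work of this kind must be done, since the linear kernel on $\mathbb R^m$ already gives the theorem of Cramér and Wold (1936).

We show that the work fits in a few lines. Firstly, we reprove the theorem in full (Theorem 1). The proof writes the indicator of any compact set as a bounded pointwise limit of explicit functions whose integrals are determined by the KQEs.

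Secondly, we deduce the other two injectivity results that Naslidnyk et al. obtain from characteristic functionals. Corollary 1 contains their variant for Radon measures. Corollary 2 is their Theorem 4, which says that *kernel quantile discrepancies (KQDs)* are distances.

## 2. Background

Throughout, $P$ and $Q$ are Borel probability measures on a topological space $\mathcal X$. We fix notation for quantiles, then review the existing routes to the theorem.

### 2.1. Quantiles

**Univariate quantiles.** For a probability measure $R$ on $\mathbb R$, let $\rho^\alpha_R=\inf\{t\in\mathbb R: R((-\infty,t])\ge\alpha\}$. On $(0,1)$ this function of $\alpha$ is finite and left-continuous. Its values there determine $R$, because $\rho^\alpha_R\le t$ exactly when $\alpha\le R((-\infty,t])$.

**Kernel quantiles.** Let $k$ be a measurable real-valued kernel on $\mathcal X$, with RKHS $\mathcal H$ and unit sphere $S_{\mathcal H}$. Write $\mathcal H_0\subseteq\mathcal H$ for the linear span of the functions $k(z,\cdot)$, and $u\#P$ for the law of $u(X)$ when $X\sim P$. The KQEs of $P$ are the family
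$$
\rho_P^{\alpha,u}=\rho^\alpha_{u\#P}\,u,
$$
indexed by the level $\alpha$ and the direction $u\in S_{\mathcal H}$. The kernel is *quantile-characteristic* if this family determines $P$. We will not need the levels $0$ and $1$, where quantiles can be infinite.

### 2.2. Uniqueness Theorems for Measures

None of the results in this subsection is used in our proofs.

**Characteristic functionals.** Naslidnyk et al. (2025, Appendix C.1) observe that the KQEs determine $\int e^{if}\,dP$ for all $f\in\mathcal H$. They quote Vakhania et al. (1987, Theorem IV.2.2) to determine $P$ on the σ-algebra generated by $\mathcal H$. They then show that this is the Borel σ-algebra, using separability of $\mathcal H$ and an exercise from the same book. One could instead push $P$ forward to $\mathcal H$ and use uniqueness of characteristic functionals on a separable Hilbert space, the result on which Han (2023, Theorem 2.7) relies. Either way, the quoted theorem contains the classical Cramér–Wold theorem.

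**Separating algebras.** On a Polish space, an algebra of bounded continuous real functions that separates points also separates probability measures (Ethier and Kurtz, 1986, Theorem 3.4.5). Extensions are given by Blount and Kouritzin (2010) and Löhr and Rippl (2016). Applying this method to trigonometric polynomials is the route closest to ours. It uses the Stone–Weierstrass theorem on a large compact set, then a truncation to control the approximant outside that set. As $\mathcal X$ need not be metrisable here, passing from continuous functions to Borel sets takes a further argument.

**Fourier-free proofs.** In $\mathbb R^m$, Walther (1997) proved the Cramér–Wold theorem by a Gaussian calculation. Lyons and Zumbrun (2018) proved it using Crofton's measure and powers of the Laplacian. Either proof could supply the finite-dimensional case, but the passage to $\mathcal X$ would remain.

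## 3. Injectivity of Kernel Quantile Embeddings and Discrepancies

### 3.1. Kernel Quantile Embeddings

We keep the two assumptions of Naslidnyk et al. (2025).

**Assumption 1.** The space $\mathcal X$ is a σ-compact Hausdorff space with a countable dense subset.

The dense subset supplies all the points in our construction. We use σ-compactness once, to pass from compact sets to closed sets.

**Assumption 2.** The map $x\mapsto k(x,\cdot)$ is injective, and $k$ is continuous.

For Theorem 1, continuity in each variable separately is enough.

**Theorem 1 (Cramér–Wold in an RKHS; Naslidnyk et al., 2025).** *Let Assumptions 1 and 2 hold. If $\rho_P^{\alpha,u}=\rho_Q^{\alpha,u}$ for all $\alpha\in(0,1)$ and $u\in S_{\mathcal H}$, then $P=Q$. In particular, $k$ is quantile-characteristic.*

The full proof is in Appendix A.1. The idea is that $P$ and $Q$ agree on the closed algebra spanned by the functions $e^{if}$, and this algebra contains the squared distances $d(z,\cdot)^2$ for a suitable metric $d$. For a dense sequence $(z_j)$ and a nonempty compact set $K$, we have
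$$
\mathbf 1_K(x)=\lim_{n\to\infty}\exp\Big(-\frac1{n^2}\sum_{j=1}^n e^{\,n\,[\,d(z_j,K)^2-d(z_j,x)^2\,]}\Big). \tag{1}
$$
Indeed, $x$ lies outside $K$ exactly when some $z_j$ is closer to $x$ than to $K$, and that term then blows up. The functions in (1) lie in the algebra and take values in $[0,1]$, so $P(K)=Q(K)$.

**What is simpler.** Formula (1) does the work of all three stages of the separating-algebra route. Its convergence need only be pointwise, so there is no approximation theorem. Its terms are bounded on all of $\mathcal X$, so there is no truncation. Its limit is already an indicator, so there are no σ-algebras to compare. Beyond the definitions, the measure theory we use is dominated convergence and the fact that a Borel probability measure is determined by its values on closed sets.

**Borrowed ideas.** Passing from projections to the functions $e^{if}$ goes back to Cramér and Wold, and is also the first step of Naslidnyk et al. It is standard to view their span as an algebra, and to build a metric from a weighted series. The approximate step function $\exp(-e^{nt})$ is due to Phragmén (1904), and is known from uniqueness proofs for the Laplace transform. Polynomial step functions play a similar part in Kuhn (1964) and Brosowski and Deutsch (1981). Our contribution is to combine these devices in (1), which we have not seen elsewhere.

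The same argument removes Assumption 1, apart from the Hausdorff property, when the measures are tight. The proof is in Appendix A.2.

**Corollary 1 (Tight Measures).** *Let $\mathcal X$ be Hausdorff and let Assumption 2 hold. If $P$ and $Q$ are concentrated on σ-compact sets and have the same KQEs, then $P=Q$.*

This includes Radon measures on completely regular Hausdorff spaces, for which Naslidnyk et al. quote a separate result. It also includes all Borel probability measures on Polish spaces, since these are tight by Ulam's theorem. Polish spaces such as $\ell^2$ are not σ-compact, so Assumption 1 does not cover them.

### 3.2. Kernel Quantile Discrepancies

Let $1\le p<\infty$, and let $\nu$ and $\gamma$ be σ-finite Borel measures on $[0,1]$ and $S_{\mathcal H}$. Put
$$
\tau_p(u)=\Big(\int_{[0,1]}\big|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big|^p\,\nu(d\alpha)\Big)^{1/p}.
$$
Equal infinite quantiles are taken to have difference zero, which matters only if $\nu$ has an atom at an endpoint. The two KQDs are
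$$
\text{e-KQD}_p(P,Q)=\|\tau_p\|_{L^p(\gamma)},\qquad \text{sup-KQD}_p(P,Q)=\sup_{u\in S_{\mathcal H}}\tau_p(u).
$$

**Corollary 2 (KQDs Are Distances; Naslidnyk et al., 2025).** *Let Assumptions 1 and 2 hold, and let $\nu$ have full support. Then $\text{sup-KQD}_p$ is a distance with values in $[0,\infty]$. So is $\text{e-KQD}_p$, provided $\gamma$ has full support.*

The proof is in Appendix A.3. The value $\infty$ must be allowed because no moments are assumed. For example, it occurs between a Cauchy law and a point mass, with the linear kernel on $\mathbb R$ and uniform $\nu$.

## 4. Discussion and Future Work

Injectivity of KQEs follows from a single pointwise limit, and the argument is the same in finite and infinite dimensions. With the linear kernel on $\mathbb R^m$, Appendix A.1 is a complete proof of the classical Cramér–Wold theorem and of uniqueness for characteristic functions.

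The argument is qualitative. Expanding (1) in the functions $e^{if}$ gives coefficient bounds that grow doubly exponentially in $n$. Useful estimates of how close $P$ and $Q$ must be when their KQD is small will probably need different approximants.

---

# Supplementary Material

## A. Proof of Theoretical Results

### A.1. Proof of Theorem 1

Equality of the KQEs gives $u\#P=u\#Q$ for every $u\in S_{\mathcal H}$. Every nonzero $f\in\mathcal H_0$ is a multiple of such a $u$, so
$$
\int e^{if}\,dP=\int e^{if}\,dQ\qquad\text{for all } f\in\mathcal H_0. \tag{2}
$$
We show that (2) implies $P=Q$.

**An algebra on which $P$ and $Q$ agree.** Let $\mathcal A$ be the uniform closure of the complex linear span of $\{e^{if}:f\in\mathcal H_0\}$. Its members are bounded and continuous, and by (2) each has the same integral under $P$ and $Q$. Since $e^{if}e^{ig}=e^{i(f+g)}$, the set $\mathcal A$ is a closed algebra containing the constants. If $g\in\mathcal A$ then $e^g\in\mathcal A$, because the exponential series converges uniformly.

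**A metric built from the algebra.** Let $(z_j)_{j\ge1}$ be dense in $\mathcal X$. Put $f_{2j-1}=k(z_j,\cdot)$ and $f_{2j}=\sqrt2\,k(z_j,\cdot)$, and define
$$
d(x,y)=\Big(\sum_{l\ge1}2^{-l}\,\big|e^{if_l(x)}-e^{if_l(y)}\big|^2\Big)^{1/2}.
$$
This is a weighted $\ell^2$ distance, so it is symmetric and satisfies the triangle inequality. Suppose $d(x,y)=0$. For each $j$, the number $t=k(z_j,x)-k(z_j,y)$ has both $t$ and $\sqrt2\,t$ in $2\pi\mathbb Z$, so $t=0$. The continuous functions $k(\cdot,x)$ and $k(\cdot,y)$ thus agree on a dense set, hence everywhere, and $x=y$ by Assumption 2.

For fixed $z$, the series
$$
d(z,\cdot)^2=\sum_{l\ge1}2^{-l}\big(2-e^{-if_l(z)}e^{if_l}-e^{if_l(z)}e^{-if_l}\big)
$$
converges uniformly, so $d(z,\cdot)^2\in\mathcal A$. In particular, $d(z,\cdot)$ is continuous on $\mathcal X$.

**$P$ and $Q$ agree on compact sets.** Let $K$ be compact and nonempty, write $d(z,K)=\min_{y\in K}d(z,y)$, and set
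$$
g_j=d(z_j,K)^2-d(z_j,\cdot)^2,\qquad h_n=\exp\Big(-\frac1{n^2}\sum_{j=1}^n e^{ng_j}\Big).
$$
Then $h_n\in\mathcal A$ and $0\le h_n\le1$.

- If $x\in K$, then $g_j(x)\le0$ for every $j$. Hence $h_n(x)\ge e^{-1/n}\to1$.
- If $x\notin K$, then $\delta=d(x,K)>0$. The nonempty open set $\{d(x,\cdot)<\delta/2\}$ contains some $z_j$, and $d(z_j,K)>\delta/2$ by the triangle inequality. Hence $g_j(x)>0$, and for $n\ge j$ we have $h_n(x)\le\exp(-n^{-2}e^{ng_j(x)})\to0$.

This proves (1). By dominated convergence,
$$
P(K)=\lim_n\int h_n\,dP=\lim_n\int h_n\,dQ=Q(K).
$$

**Conclusion.** By σ-compactness, each closed set is the union of an increasing sequence of compact sets. So $P$ and $Q$ agree on the closed sets. These form a π-system generating the Borel σ-algebra, and therefore $P=Q$. ∎

### A.2. Proof of Corollary 1

Choose a σ-compact set $Y$ with $P(Y)=Q(Y)=1$. It is Borel because $\mathcal X$ is Hausdorff. Let $Y'$ be the same set with the metric
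$$
\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H}=\big(k(x,x)-2k(x,y)+k(y,y)\big)^{1/2}. \tag{3}
$$
The identity map $Y\to Y'$ is continuous. Thus $Y'$ is a σ-compact metric space, hence separable, and it satisfies Assumption 1. Each closed subset of $Y$ is σ-compact in $Y$, hence in $Y'$, so the two spaces have the same Borel sets.

The kernel $k(x,y)=\langle k(x,\cdot),k(y,\cdot)\rangle_{\mathcal H}$ is continuous on $Y'\times Y'$. If $x,y\in Y$ and the functions $k(x,\cdot)$ and $k(y,\cdot)$ agree on $Y$, then (3) vanishes and $x=y$. So the restricted kernel satisfies Assumption 2.

Equality of the KQEs gives (2), and the integrals may be taken over $Y$. Appendix A.1, applied to $Y'$, now gives $P=Q$. ∎

### A.3. Proof of Corollary 2

We use twice that norm convergence in $\mathcal H$ implies pointwise convergence.

**Measurability.** By Fatou's lemma, $u\mapsto P(u>t)$ is lower semicontinuous. Hence the set
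$$
\{(\alpha,u):\rho^\alpha_{u\#P}\le t\}=\{(\alpha,u):\alpha\le P(u\le t)\}
$$
is closed for every real $t$, and likewise for $Q$. The quantiles are therefore jointly measurable, and $\tau_p$ is measurable by Tonelli's theorem.

**Triangle inequality.** Apply Minkowski's inequality in $L^p(\nu)$ for each $u$. Then take the supremum over $u$, or apply Minkowski's inequality in $L^p(\gamma)$. Both discrepancies are clearly symmetric and vanish when $P=Q$.

**Identity of indiscernibles.** Suppose either discrepancy is zero. Then $D=\{u:\tau_p(u)=0\}$ is dense in $S_{\mathcal H}$, since it is the whole sphere or has $\gamma$-null complement. For $u\in D$, the two quantile functions agree $\nu$-almost everywhere, and so on a dense subset of $(0,1)$. By left-continuity they agree on $(0,1)$. Thus
$$
\int e^{itu}\,dP=\int e^{itu}\,dQ\qquad\text{for all } t\in\mathbb R,\ u\in D.
$$
Dominated convergence extends this identity to every $u\in S_{\mathcal H}$. This gives (2), and Appendix A.1 gives $P=Q$. ∎
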